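\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{question}{Question}

\newcommand{\Ra}{\Rightarrow}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Ing}{\operatorname{Ing}}
\newcommand*\lon{\mskip1mu{:}\mskip1mu}

\title{Conditional information inequalities in the limit:\\ a bilinear example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaced and Romashchenko found six information quantities whose vanishing forces
$I(C\lon D)=0$, although no multiple of their sum bounds $I(C\lon D)$. We
construct distributions in which four of these quantities are zero, the other
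two stay bounded, and $I(C\lon D)$ grows linearly with the total entropy. Hence
the implication is false for almost entropic vectors, and for Kolmogorov
complexity with logarithmic precision. We also decide which sets of elementary
conditional independences imply Ingleton's inequality for almost entropic
vectors, except for the sets that contain one of two premises whose status
remains open.
\end{abstract}

\section{Introduction}

Let $A,B,C,D$ be random variables with finitely many values, and put
$$
\Ing = I(C\lon D|A)+I(C\lon D|B)+I(A\lon B)-I(C\lon D).
$$
Ingleton's inequality $\Ing\ge0$ can fail, but it holds under each of the
following assumptions~\cite{ZY97,Matus99,KR11}:
$$
\begin{array}{rl}
(1)& I(A\lon B|C)=I(A\lon B)=0,\\
(2)& I(A\lon B|C)=I(B\lon D|C)=0,\\
(3)& I(A\lon B|C)=H(C|AB)=0.
\end{array}
$$
We use the same numbers for the resulting conditional inequalities. Define
$$
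\Delta = I(A\lon B|C)+I(A\lon B|D)+H(C|AB)+I(C\lon D|A)+I(C\lon D|B)+I(A\lon B).
$$
Either of (1) and (3) yields the much weaker statement
\begin{equation*}
\Delta=0\ \Ra\ I(C\lon D)=0. \tag{$*$}
\end{equation*}
Kaced and Romashchenko~\cite{KR12} proved that $I(C\lon D)\le\kappa\Delta$ is
invalid for every constant $\kappa$. In their example $I(C\lon D)$ is about one
bit, while $H(ABCD)$ tends to infinity. So it leaves room for a nonlinear bound,
and for the validity of $(*)$ on \emph{almost entropic} vectors, that is, on
limits of entropy vectors. Their later papers~\cite{KR12b,KR13} show that (1)
and (3) fail for such limits, but the counterexamples do not cover~$(*)$.

\begin{question}
If $\Delta$ is negligible compared with $H(ABCD)$, must $I(C\lon D)$ be
negligible too?
\end{question}

The answer is negative, even when $\Delta$ is bounded by an arbitrarily small
positive constant. All logarithms are binary. For a prime power $q$, set
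$$
\gamma_2=\frac15,\qquad \gamma_q=\frac1{\log q}-\frac1{q-1}>0\quad (q>2).
$$

\begin{theo}\label{main}
Fix a prime power $q$. For every $n\ge1$ there are random variables $A,B,C,D$,
each uniform on $q^{2n}$ values, such that $H(ABCD)=4n\log q$,
$$
I(A\lon B|C)=I(A\lon B|D)=I(C\lon D|A)=I(C\lon D|B)=0,
$$
and, as $n\to\infty$,
$$
I(A\lon B)=H(C|AB)\le\frac{\log q}{q-1}+o(1),\qquad
I(C\lon D)\ge(\gamma_q-o(1))\,n\log q .
$$
\end{theo}

For $q=2$ this gives $\Delta\le2+o(1)$ and
$I(C\lon D)\ge(\frac1{20}-o(1))H(ABCD)$. Thus there is no bound of the form
$$
I(C\lon D)\le H(ABCD)\cdot f\bigl(\Delta/H(ABCD)\bigr)
\quad\text{with } f(t)\to0 \text{ as } t\to0,
$$
however slowly $f$ decays. The theorem of~\cite{KR12} is the case
$f(t)=\kappa t$. Linear growth is the fastest possible, since
$I(C\lon D)\le H(ABCD)$. Moreover, by (1) and (3), neither $I(A\lon B)$ nor
$H(C|AB)$ can be made exactly zero in Theorem~\ref{main}.

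The limit can be written down explicitly. Let $v_\gamma$ be the vector with
the coordinates
$$
\begin{array}{c|c|c|c|c}
A,\ B,\ C,\ D & AC,\ AD,\ BC,\ BD & AB & CD & \text{triples and } ABCD\\ \hline
2&3&4&4-\gamma&4
\end{array}
$$
It has $\Delta=0$ and $I(C\lon D)=\gamma$, so it is not entropic when
$\gamma>0$.

\begin{cor}\label{limit}
The vector $v_\gamma$ is almost entropic for $0\le\gamma\le1/5$. In particular,
$(*)$ is false for almost entropic vectors.
\end{cor}

In the next statement $K$ is Kolmogorov complexity and $I$ is algorithmic
mutual information.

\begin{cor}\label{kolm}
There are binary strings $a,b,c,d$ of length $2n$, for $n=1,2,\dots$, such that
$$
I(a\lon b|c),\quad I(a\lon b|d),\quad K(c|a,b),\quad I(c\lon d|a),\quad
I(c\lon d|b),\quad I(a\lon b)
$$
are all $O(\log n)$, whereas $I(c\lon d)\ge n/5-o(n)$.
\end{cor}

One may ask whether (1) can be rescued for almost entropic vectors by adding
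other independence assumptions. Write $[XY|Z]$ for the \emph{elementary}
condition $I(X\lon Y|Z)=0$, where $X,Y$ are two of the four variables and $Z$ is
a possibly empty set of the remaining ones. Studen\'y~\cite{Stu21} and
Boege~\cite{Boege} proved that a set of elementary conditions implies $\Ing\ge0$
for all distributions if and only if it contains one of the following ten
premises. Premises are always taken up to the exchanges $A\leftrightarrow B$
and $C\leftrightarrow D$.
$$
\begin{array}{cl}
\text{(a)}& [CD];\quad [AC];\quad [AC|B];\quad [AB|CD];\quad [AC|BD];\\
\text{(b)}& [AC|D]\text{ and }[AD|C];\qquad [AC|D]\text{ and }[CD|A];\\
\text{(c)}& [AB|C]\text{ and }[BD|C];\qquad [AC|D]\text{ and }[BC|D];\\
\text{(d)}& [AB]\text{ and }[AB|C].
\end{array}
$$
Premises of types (a) and (b) remain sufficient for almost entropic vectors. For
(a) this follows from Shannon's inequalities, and for (b) from the inequalities
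of Mat\'u\v{s}~\cite{Matus07}, see \cite[Corollary~1]{KR13}. Whether the two
premises of type~(c) remain sufficient is an open problem, which we do not solve.
We settle every set of conditions that avoids them.

\begin{theo}\label{class}
Let $S$ be a set of elementary conditions that contains no premise of
type~\textup{(c)}. Then $S$ implies $\Ing\ge0$ for all almost entropic vectors if
and only if it contains a premise of type \textup{(a)} or~\textup{(b)}. When the
implication fails, it fails on an almost entropic vector for which the entropy
of each variable given the other three is zero.
\end{theo}

\section{Example}

We keep the lines and parabolas of~\cite{KR12}, with tangency allowed as
in~\cite{KR12b}, and we change the multiplication. Let $V=\F_q^n$, and let
$*\colon V\times V\to V$ be a symmetric $\F_q$-bilinear map, which we call a
\emph{product}. It need not be associative. Choose $c_0,c_1,x,x'\in V$
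independently and uniformly, and consider four objects in the ``plane''
$V\times V$:

\begin{itemize}
\item the line $C=(c_0,c_1)$, whose graph is $t\mapsto c_0+c_1*t$;

\item its points $A=(x,\,c_0+c_1*x)$ and $B=(x',\,c_0+c_1*x')$;

\item the monic parabola $D=(d_0,d_1)=(c_0+x*x',\ c_1-x-x')$, whose graph
$$
t\mapsto d_0+d_1*t+t*t=c_0+c_1*t+(t-x)*(t-x')
$$
passes through $A$ and $B$.
\end{itemize}

The entropies of this quadruple depend on the product through two numbers only.
For $z\in V$ let $N_z=\{u\in V: z*u=0\}$, and put
$$
\delta=\frac1{|V|}\sum_{z\in V}\log|N_z|,\qquad
\eta=H(x*x'\mid x+x'),\qquad \ell=n\log q .
$$

\begin{lem}\label{profile}
Each of $A,B,C,D$ is uniform on $V^2$. The pairs $AC$, $AD$, $BC$, $BD$ have
entropy $3\ell$, all triples and the quadruple have entropy $4\ell$, and
$$
H(AB)=4\ell-\delta,\qquad H(CD)=3\ell+\eta .
$$
Consequently $I(A\lon B|C)=I(A\lon B|D)=I(C\lon D|A)=I(C\lon D|B)=0$, and
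$$
I(A\lon B)=H(C|AB)=\delta,\qquad I(C\lon D)=\ell-\eta .
$$
\end{lem}

\begin{proof}
Write $\omega=(C,x,x')$. For fixed $x,x'$ the map $C\mapsto D$ is a translation
of $V^2$. Hence $(D,x,x')$ determines $\omega$ and is uniform on $V^4$. The
points $A$ and $B$ are uniform because $c_0$ is uniform and independent of
$(c_1,x,x')$.

The pair $(A,C)$ is in bijection with $(x,C)$. Since the parabola passes through
$A$, the pair $(A,D)$ is in bijection with $(x,D)$. Both have entropy $3\ell$,
and the same argument applies to $B$. The triples $ABC$ and $ABD$ determine
$\omega$. So do $ACD$ and $BCD$, because $x+x'=c_1-d_1$.

For fixed $x,x'$, the two ordinates of $A$ and $B$ are in bijection with
$$
\bigl(c_0+c_1*x,\ c_1*(x-x')\bigr).
$$
This pair is uniform on $|V|^2/|N_{x-x'}|$ values. As $x-x'$ is uniform, we get
$H(AB)=2\ell+(2\ell-\delta)$. Finally, $(C,D)$ is in bijection with
$(C,\,x+x',\,x*x')$, and $C$ is independent of $(x,x')$. Thus
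$H(CD)=2\ell+\ell+\eta$. The remaining formulas follow by substitution.
\end{proof}

We need a product for which $\delta$ is bounded and $\eta$ is at most a fixed
fraction, less than one, of $\ell$. It will be obtained from a small algebra.
Let $R\neq0$ be a finite commutative associative $\F_q$-algebra with unit, and
let $\xi,\xi'$ be independent and uniform in $R$. Define
$$
\rho=\E\dim_{\F_q}(\xi R)>0,\qquad
\sigma=\frac{H(\xi\xi'\mid\xi+\xi')}{\log q}.
$$

\begin{lem}\label{product}
For fixed $q$ and $R$ there are products on $\F_q^n$ such that, as $n\to\infty$,
$$
\delta\le\frac{\log q}{q-1}+o(1),\qquad
\eta\le\Bigl(\frac\sigma\rho+o(1)\Bigr)\ell .
$$
\end{lem}

\begin{proof}
Put $k=\lceil(n+2n^{2/3})/\rho\rceil$. Choose $\F_q$-linear maps
$G=(G_1,\dots,G_k)\colon V\to R^k$ and $P\colon R^k\to V$ independently and
uniformly at random, and set
$$
u*v=P(Gu\cdot Gv),
$$
where multiplication in $R^k$ is coordinatewise. This map is bilinear and
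symmetric.

\emph{The bound on $\delta$.} For $w\in R^k$, multiplication by $w$ is a linear
operator on $R^k$ of rank $\rk w=\sum_i\dim(w_iR)$. Call $w$ \emph{good} if
$\rk w\ge n+n^{2/3}$ and $w\cdot w\ne0$. For uniform $w$, the rank is a sum of
$k=O(n)$ independent bounded terms, and its mean is at least $n+2n^{2/3}$. By
Hoeffding's inequality the first requirement fails with probability
$\exp(-\Omega(n^{1/3}))$. The second fails with probability at most
$(1-1/|R|)^k$, since it holds as soon as some $w_i$ equals $1$. Therefore $w$ is
good with probability $1-o(1/n)$.

Fix $z\ne0$. Then $Gz$ is uniform in $R^k$. Condition on $Gz=w$, where $w$ is
good, and take $u\ne0$.
\begin{itemize}
\item If $u$ is a multiple of $z$, then $w\cdot Gu$ is a nonzero multiple of
$w\cdot w$, so it is nonzero.
\item Otherwise $Gu$ is still uniform in $R^k$, and $w\cdot Gu=0$ with
probability $q^{-\rk w}$.
\end{itemize}
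The map $P$ is independent of $G$ and sends any given nonzero vector to zero
with probability $q^{-n}$. Summing over $u\neq0$, we obtain
$$
\E\bigl(|N_z|-1\bigm|Gz=w\bigr)\le q^n\bigl(q^{-n}+q^{-\rk w}\bigr)
\le1+q^{-n^{2/3}} .
$$
Since $q^j-1\ge j(q-1)$ for every integer $j\ge0$, we have
$\dim N_z\le(|N_z|-1)/(q-1)$. When $w$ is not good, or when $z=0$, we use
$\dim N_z\le n$ instead. Averaging over $z$, $G$ and $P$ gives
$$
\E\,\delta\le\Bigl(\frac{1+q^{-n^{2/3}}}{q-1}+n\cdot o(1/n)+nq^{-n}\Bigr)\log q
=\frac{\log q}{q-1}+o(1).
$$

If $G_i$ is not onto, some nonzero linear functional on $R$ vanishes on its
image. This happens with probability at most $|R|q^{-n}$. So the event that all
the $G_i$ are onto has probability $1-o(1)$. As $\delta\ge0$, we can fix a pair
$(G,P)$ in this event with $\delta\le\frac{\log q}{q-1}+o(1)$.

\emph{The bound on $\eta$.} The value $x*x'$ is a function of the $k$ elements
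$G_ix\cdot G_ix'$, and $x+x'$ determines every sum $G_ix+G_ix'$. Since $G_i$ is
onto, $(G_ix,G_ix')$ is uniform on $R^2$. Hence
$$
\eta\le\sum_{i=1}^kH\bigl(G_ix\cdot G_ix'\bigm|G_ix+G_ix'\bigr)=k\sigma\log q
=\Bigl(\frac\sigma\rho+o(1)\Bigr)\ell .
$$
No independence between different coordinates $i$ is used here.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By the two lemmas, it suffices to find $R$ with $1-\sigma/\rho=\gamma_q$.

For $q>2$ take $R=\F_q$. Then $\rho=1-1/q$. Knowing $\xi+\xi'$ and $\xi\xi'$ is
the same as knowing the unordered pair $\{\xi,\xi'\}$. The order carries one
more bit exactly when $\xi\ne\xi'$. Therefore
$H(\xi\xi'\mid\xi+\xi')=\log q-(1-1/q)$, and
$$
1-\frac\sigma\rho=1-\frac q{q-1}+\frac1{\log q}=\gamma_q .
$$

For $q=2$ take $R=\F_2[\varepsilon]/(\varepsilon^2)$. The elements
$0,\varepsilon,1,1+\varepsilon$ generate ideals of dimensions $0,1,2,2$, so
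$\rho=5/4$. Given $\xi+\xi'=s$, the value $\xi\xi'=\xi^2+s\xi$ is an additive
function of $\xi$. Its kernel is $\{0,\varepsilon\}$ for
$s\in\{0,\varepsilon\}$, and $\{0,s\}$ for $s\in\{1,1+\varepsilon\}$. Thus, for
every $s$, it takes exactly two values, with equal probabilities. So $\sigma=1$
and $1-\sigma/\rho=1/5$.
\end{proof}

\paragraph{Informal explanations:}
In a large field almost every element is invertible, so $\delta$ is tiny. But a
quadratic equation has at most two roots, and $I(C\lon D)$ is at most one bit.
In $R^k$ a quadratic equation can have exponentially many roots, but
multiplication by a typical element has a large kernel. The maps $G$ and $P$
reduce the dimension to just below the typical rank $\rho k$, where
multiplication behaves like a random square matrix and has bounded expected
corank. The bound on the entropy of $x*x'$ given $x+x'$ is not affected. Since
we compress the product itself, rather than one of the four variables, the exact
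independences of Lemma~\ref{profile} are kept.

\section{Consequences}

We use the fact that the almost entropic vectors form a closed convex
cone~\cite{ZY97}.

\begin{proof}[Proof of Corollary~\ref{limit}]
Take $q=2$ and divide the entropy vectors of our example by $n$. By
Lemma~\ref{profile} and the proof of Theorem~\ref{main}, a subsequence converges
to $v_{\gamma}$ for some $\gamma\ge1/5$. Now let $*$ be the multiplication of the
field $\F_{2^n}$ instead. Then $\delta=n2^{-n}$ and $\eta=n-1+2^{-n}$, so the
normalized vectors converge to $v_0$. Convexity gives the whole segment.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{kolm}]
We may assume that $n$ is large. Let $q=2$ and
$R=\F_2[\varepsilon]/(\varepsilon^2)$, so that $k=4n/5+o(n)$. The proof of
Lemma~\ref{product} provides a pair $(G,P)$ with $\delta\le2$. We take the first
such pair, which can be computed from $n$. By Markov's inequality, at least half
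of the tuples $\omega=(c_0,c_1,x,x')$ satisfy $\dim N_{x-x'}\le4$. One of them
has $K(\omega)\ge4n-1$. Let $a,b,c,d$ be the corresponding points, line and
parabola.

The following estimates hold up to $O(\log n)$. Every triple determines
$\omega$, and $(a,b)$ leaves at most $16$ possibilities for it. So these tuples
and the quadruple have complexity $4n$. Each of the pairs $(a,c)$, $(a,d)$,
$(b,c)$, $(b,d)$ has a description of $3n$ bits, and $n$ further bits recover
$\omega$. So each has complexity $3n$. In the same way each single string has
complexity $2n$. By symmetry of information, the six quantities in the statement
are $O(\log n)$.

Given $x+x'$, each of the $k$ elements $G_ix\cdot G_ix'$ has at most two possible
values. Thus $(c,d)$ is described by $c$, by $x+x'$ and by $k$ more bits. This
gives $K(c,d)\le3n+k+O(\log n)$, and $I(c\lon d)\ge n-k-O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}]
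The sufficiency of (a) and (b) was recalled in the introduction. Suppose that
$S$ contains no premise of type (a), (b) or (c). Type (a) accounts for $14$ of
the $24$ elementary conditions. The other ten are the six members of
$$
S_1=\{[AB],\ [CD|AB],\ [AB|C],\ [AB|D],\ [CD|A],\ [CD|B]\}
$$
and the four conditions $[AC|D]$, $[AD|C]$, $[BC|D]$, $[BD|C]$. If $S$ contains
none of the last four, then $S\subseteq S_1$. Otherwise we may assume by
symmetry that $[AD|C]\in S$. Then (b) excludes $[AC|D]$ and $[CD|A]$, and (c)
excludes $[BD|C]$ and $[AB|C]$. If also $[BC|D]\in S$, then $[CD|B]$ and $[AB|D]$
are excluded in the same way. Hence $S$ is contained in one of
\begin{align*}
S_2&=\{[AB],\ [CD|AB],\ [AD|C],\ [BC|D]\},\\
S_3&=\{[AB],\ [CD|AB],\ [AD|C],\ [CD|B],\ [AB|D]\}.
\end{align*}

The vector $v_{1/5}$ satisfies $S_1$ and has $\Ing=-1/5$. The set $S_2$ contains
none of the ten premises, so some distribution satisfies it and has $\Ing<0$. An
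explicit one is given in~\cite{Boege}.

For $S_3$ we use the hashing step of~\cite{KR12b}. The set $S_3\setminus\{[AB]\}$
contains none of the ten premises, so it is satisfied by a distribution
$(A,B,C,D)$ with $\Ing<0$. In general
$$
\Ing=I(C\lon D|B)+I(A\lon D|C)+I(A\lon B)-I(A\lon D),
$$
and therefore $g=H(A|B)-H(A|D)$ is positive. Let
$(\hat A,\hat B,\hat C,\hat D)$ consist of $m$ independent copies of this
distribution. By the Slepian--Wolf theorem~\cite{SW}, there is a function $A'$
of $\hat A$ with
$$
H(A')=mH(A|B)+o(m),\qquad H(\hat A|A'\hat B)=o(m).
$$
The quadruple $(A',\hat B,\hat C,\hat D)$ still satisfies $[AD|C]$, $[CD|B]$ and
$[AB|D]$ exactly. Also,
\begin{align*}
I(A'\lon\hat B)&=H(A')-H(\hat A|\hat B)+H(\hat A|A'\hat B)=o(m),\\
I(\hat C\lon\hat D|A'\hat B)&\le I(\hat C\lon\hat D|\hat A\hat B)
 +H(\hat A|A'\hat B)=o(m),\\
I(A'\lon\hat D)&\ge H(A')-H(\hat A|\hat D)=mg+o(m).
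\end{align*}
Divide its entropy vector by $m$ and take a limit point. The result is almost
entropic, satisfies $S_3$, and has $\Ing\le-g$.

For the last assertion, write $\Omega=\{A,B,C,D\}$. Mat\'u\v{s} and
Csirmaz~\cite{MC16} proved that if $h$ is almost entropic, then so is its tight
part
$$
J\mapsto h(J)-\sum_{X\in J}\bigl(h(\Omega)-h(\Omega\setminus\{X\})\bigr).
$$
Passing to the tight part changes no elementary mutual information, and hence
does not change $\Ing$. It makes the entropy of each variable given the other
three zero.
\end{proof}

The list of conditions in Corollary~\ref{limit} cannot be enlarged. Adding any of
the other $18$ elementary conditions to $S_1$ creates a premise of type (a) or
(b), which forces $I(C\lon D)=0$ for almost entropic vectors as well.

\section{Historical comments and motivation}

Inequality (1), due to Zhang and Yeung~\cite{ZY97}, was the first linear
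constraint on entropies that does not follow from Shannon's inequalities. Its
consequence
$$
I(A\lon B)=I(A\lon B|C)=I(C\lon D|A)=I(C\lon D|B)=0\ \Ra\ I(C\lon D)=0
$$
is an inference rule for conditional independence; see~\cite{Stu21} for such
rules. Corollary~\ref{limit} shows that this rule is lost in the limit. In
particular, already for four variables, an almost entropic vector can have a
conditional independence structure that no distribution with finitely many
values has.

That (1)--(3) have no unconditional versions with Lagrange multipliers was shown
in~\cite{KR11}. The same was proved for $(*)$ in~\cite{KR12}, and this result
reappears as Theorem~4 of~\cite{KR13}. The work closest to ours
is~\cite{KR12b,KR13}, where (1) and (3) are refuted for almost entropic vectors
and for Kolmogorov complexity. Proposition~1 of~\cite{KR12b} even gives one
vector that refutes both, with $I(A\lon B)=I(A\lon B|C)=H(C|AB)=0$. It is
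obtained from many copies of the example over a fixed field $\F_q$, by
Slepian--Wolf hashing. That argument bounds the other terms, such as
$I(C\lon D|A)$, only by $O(\frac{\log q}q)$ per copy. This is enough to violate
Ingleton's inequality, but not to violate $(*)$. The geometric configuration and
the idea of removing small errors by hashing come from those papers. What we add
is the compression of the multiplication in Lemma~\ref{product}.

Premises of type (b) behave in the opposite way. For them the violation of
Ingleton's inequality, relative to the total entropy, tends to zero with the
relative error in the conditions~\cite{Matus07}. Quantitative forms of this
stability are studied by Matveev and Romashchenko~\cite{MR} and by
Csirmaz~\cite{Csi}. Theorem~\ref{main} rules out every estimate of this kind
for~$(*)$.

The problem for the first premise of type (c), which is inequality (2), was posed
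in~\cite{KR12b}. For both premises it is recorded in~\cite{Boege}. We also do not
know the largest $\gamma$ for which $v_\gamma$ is almost entropic. The
unconditional inequality of Zhang and Yeung~\cite{ZY98},
$$
\Ing+I(C\lon D|A)+I(A\lon C|D)+I(A\lon D|C)\ge0,
$$
reads $-\gamma+2(1-\gamma)\ge0$ on $v_\gamma$. So the answer lies between $1/5$
and $2/3$.

\end{document}
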